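# How Much Residual Canonical Correlation Can ECCAR Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** ECCAR (Wu, Rousseau, Tuzhilina and Donnat, 2025) replaces the Fantope projection in sparse canonical correlation analysis (CCA) by an $\ell_1$-penalized regression. Its guarantees assume that all canonical correlations beyond the sparse leading ones vanish, which minimax theory does not require. We determine how far this assumption can be relaxed. Let $\lambda$ be the leading correlation, $s_u,s_v$ the sparsities, $\nu$ the largest residual correlation and $\rho$ the tuning parameter. Wherever the original error bound is informative, it survives for $\nu\le c\rho$. Conversely, suppose that both dimensions are at least the sample size, that $\rho\le c\lambda$, and that $\rho$ exceeds the noise level by a polylogarithmic factor (a constant factor for weak signals). We construct well-conditioned Gaussian models with $\nu\le C\rho$ on which the estimated directions are nearly orthogonal to the true ones. Above that noise threshold, even an oracle choice of $\rho$ tolerates only $\nu\asymp\lambda/\sqrt{s_us_v}$. Adding a row or column group penalty raises the tolerance to $\lambda/\sqrt s$, where $s=\min(s_u,s_v)$. For recovering the leading term $\lambda uv^\top$, no added deterministic convex penalty on the magnitudes of the entries does better. This last lower bound assumes that $\rho/\lambda$ is at least inverse polynomial in $s$, and that the dimensions and $n\lambda^2$ are quasi-polynomially large in $s$.

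**Keywords:** Multivariate analysis, sparsity, model misspecification, lower bounds.

## 1. Introduction

When two assays are run on the same subjects, one usually hopes to find a few strong associations that involve few variables. There is little reason to expect the two views to be independent once these associations are removed. Canonical correlation analysis (Hotelling, 1936) orders the linear associations between datasets $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times q}$ by their strengths $\lambda_1^\star\ge\lambda_2^\star\ge\cdots$, the singular values of $\Sigma_X^{-1/2}\Sigma_{XY}\Sigma_Y^{-1/2}$. Sparse CCA assumes that the first $r$ pairs of directions $U^\star,V^\star$ have few nonzero rows. We call $\lambda^\star_{r+1},\lambda^\star_{r+2},\dots$ the *residual correlations*.

Wu et al. (2025) estimate $B^\star=U^\star\Lambda^\star V^{\star\top}$ by
$$
\widehat B\in\arg\min_B\ \frac12\Big\|\frac1nXBY^\top-I_n\Big\|_F^2+\rho\|B\|_{11},\tag{1}
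$$
and read the directions off the rank-$r$ truncated singular value decomposition (SVD) $\widehat B_r$ of $\widehat B$. Their method, ECCAR, needs no spectral projection inside its iterations. They prove that $\|\widehat B-B^\star\|_F\lesssim\rho\sqrt{s_us_v}$ for $\rho\gtrsim\sqrt{\log(p+q)/n}$, in a model with no residual correlations.

**Towards a theory with residual correlations.** Statistically, residual correlations are harmless. Gao, Ma, Ren and Zhou (2015) show that they do not change the minimax rate under a mild eigengap condition. The Fantope-initialized procedure of Gao and Ma (2023) is likewise analyzed under an eigengap.

One might expect the same of ECCAR, since the residual has small operator norm and the final SVD should discard it. We show that this expectation is wrong. The penalized regression can turn a residual of order $\rho$ into a spurious singular value much larger than the signal.

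**Contributions.**

(1) We construct an explicit *amplifier* (Section 2). Its covariances are arbitrarily close to the identity and its canonical correlations are $O(\rho)$. Yet the population solution of (1) has operator norm as large a multiple of $\rho$ as we wish.

(2) We use it to find the tolerance of ECCAR for $r=1$ and $p,q\ge n$, over tuning parameters above $\rho_0=C(1+\lambda\log^Cn)\sqrt{\log(p+q)/n}$ (Sections 3.1 and 3.2). Here $\lambda=\lambda_1^\star$. With the best deterministic tuning, the worst-case error has order $\min\{\lambda,\sqrt{s_us_v}(\rho_0+\nu)\}$. Once $\nu\ge C\lambda/\sqrt{s_us_v}$, a single distribution defeats all these tuning parameters at once.

(3) We ask whether a second penalty can repair the method (Section 3.3). A row or column group penalty tolerates $\nu\asymp\lambda/\sqrt{s_u\wedge s_v}$ at the same cost per iteration. No deterministic convex penalty on the magnitudes $|B_{ij}|$ tolerates more. This lower bound concerns $\widehat B_r$, and needs $\rho$ not too small and $n\lambda^2,p,q$ quasi-polynomially large in the sparsity.

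**Notations.** We write $\|A\|_F$, $\|A\|_{\rm op}$ and $\|A\|_*$ for the Frobenius, operator and nuclear norms. Further, $\|A\|_{11}=\sum_{ij}|A_{ij}|$, $\|A\|_\infty=\max_{ij}|A_{ij}|$, and $\|A\|_{21}$ is the sum of the Euclidean norms of the rows. Sample covariances carry a hat. We set
$$
\gamma=\sqrt{\log(p+q)/n},\qquad HB=\Sigma_XB\Sigma_Y,\qquad\widehat HB=\widehat\Sigma_XB\widehat\Sigma_Y,\qquad W=\widehat\Sigma_{XY}-\Sigma_{XY},
$$
and assume $\gamma\le1$ throughout. The constants $c,C$ depend only on $M$, defined below, unless stated otherwise. They may change from line to line. "With high probability" means with probability at least $1-(p+q)^{-1}$.

**Parameter Space.** The rows of $(X,Y)$ are i.i.d. $\mathcal N_{p+q}(0,\Sigma)$. Fix $M>1$. Let $\mathcal F_\nu=\mathcal F_\nu(s_u,s_v,p,q,r;M)$ be the set of covariance matrices with
$$
\Sigma_{XY}=\Sigma_XB^\star\Sigma_Y+R,\qquad B^\star=U^\star\Lambda^\star V^{\star\top},\qquad U^{\star\top}R=0,\quad RV^\star=0,
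$$
where $U^{\star\top}\Sigma_XU^\star=V^{\star\top}\Sigma_YV^\star=I_r$ and $\Lambda^\star=\operatorname{diag}(\lambda_1^\star,\dots,\lambda_r^\star)$, and such that:

1. the sets $S_u,S_v$ of nonzero rows of $U^\star,V^\star$ have sizes at most $s_u,s_v$;
2. the eigenvalues of $\Sigma_X$ and $\Sigma_Y$ lie in $[1/M,M]$;
3. $\lambda_{r+1}^\star=\|\Sigma_X^{-1/2}R\Sigma_Y^{-1/2}\|_{\rm op}$ is at most $\nu$ and is less than $\lambda_r^\star$.

The model of Wu et al. is $\mathcal F_0$.

## 2. CCA through regression, with a residual

### 2.1 The estimators

Wu et al. suggest group and elastic net penalties as variants of their method. We therefore study
$$
\widehat B\in\arg\min_B\ \tfrac12\langle B,\widehat HB\rangle-\langle\widehat\Sigma_{XY},B\rangle+\rho\|B\|_{11}+\mathcal Q(B).\tag{2}
$$
For $\mathcal Q=0$, the objectives in (1) and (2) differ by a constant. All our statements hold for every minimizer.

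We call $\mathcal Q$ *absolute* if it is a closed proper convex function that depends only on the magnitudes $|B_{ij}|$. Examples are ridge, weighted $\ell_1$ and sorted $\ell_1$ penalties, and group penalties with arbitrary, possibly overlapping, groups. The nuclear norm is not absolute.

We measure error by $\|\widehat B_r-B^\star\|_F$, so the estimator receives full credit for its SVD step. Since $\sigma_r(B^\star)\ge\lambda_r^\star/M$, the $\sin\Theta$ errors of both estimated subspaces are at most $M\|\widehat B_r-B^\star\|_F/\lambda_r^\star$.

### 2.2 The uncorrelated case: identity covariances

When $\Sigma_X$ and $\Sigma_Y$ are identity matrices, the population version of (1) soft-thresholds $B^\star+R$ at level $\rho$. Because $(|x|-\rho)_+\le x^2/(4\rho)$, each row and column of $\operatorname{soft}_\rho(R)$ has $\ell_1$ norm at most $\nu^2/(4\rho)$. The matrix $\operatorname{soft}_\rho(B^\star+R)-B^\star-\operatorname{soft}_\rho(R)$ is supported on $S_u\times S_v$, and its entries are at most $2\rho$ in magnitude. Hence
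$$
\|\operatorname{soft}_\rho(B^\star+R)-B^\star\|_{\rm op}\le2\rho\sqrt{s_us_v}+\frac{\nu^2}{4\rho}.\tag{3}
$$
In units of $\rho$, thresholding can at most square the size of the residual, whatever the dimension.

### 2.3 The correlated case: an amplifier

Under arbitrarily weak within-view correlation, no dimension-free bound of this kind remains. The next proposition is stated in units where $\rho=1$.

**Proposition 2.1.** *Let $0<\varepsilon\le1/2$ and $L\ge1$, and let $J\ge1$ be an integer. There are $N\times N$ matrices $\Sigma_X,\Sigma_Y,G,D$ with the following properties, where $C$ depends only on $\varepsilon$.*

1. *$\Sigma_X$ and $\Sigma_Y$ are symmetric, have unit diagonal, and have eigenvalues in $[1-\varepsilon,1+\varepsilon]$. Both equal $I$ when $J=1$.*
2. *$\|G\|_{\rm op}\le CL^{2^{-J}}$, $\ \|G\|_F\le C^JL$, and $N\le C^JL^2$.*
3. *$D$ has entries in $\{0,1\}$, and $\|D\|_{\rm op}\ge L$.*
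4. *$Z=G-\Sigma_XD\Sigma_Y$ equals $1$ on the support of $D$, and is at most $1/2$ in magnitude elsewhere.*

By property 4, $\rho D$ is the population solution of (1) when $\Sigma_{XY}=\rho G$. With $J\approx\log_2\log_2L$, the input has operator norm $O(\rho)$ and the output has operator norm at least $L\rho$. The dimension is then $L^2$ up to logarithmic factors. The exponent 2 is optimal, because the population solution always satisfies $\|B\|_F\le M^2\|\Sigma_{XY}\|_F\le M^2\sqrt N\|\Sigma_{XY}\|_{\rm op}$.

**Remark 2.2 (Intuition for the amplifier).** Take a $k^2\times k^2$ matrix of norm about $k$, with positive entries above the threshold and negative entries below it in magnitude. Thresholding deletes the negative entries and creates a singular value of order $k^2$. Within-view correlation passes the large singular values of many such blocks to another block, where they act as a new input. Each level of the resulting tree squares the norm again.

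## 3. Theoretical Guarantees and Their Limits

### 3.1 Consistency under small residual correlations

We begin with the upper bounds that our constructions will match. Let $\|\cdot\|_\diamond$ be one of
$$
\|B\|_{11},\qquad\|B\|_{21},\qquad\|B^\top\|_{21},\qquad\|B\|_*,
$$
and let $k_\diamond$ be $s_us_v$, $s_u$, $s_v$ or $2r$, respectively.

**Theorem 3.1.** *Let $\Sigma\in\mathcal F_\nu$, $n\ge Cs_us_v\log(p+q)$ and $\rho\ge C\gamma$. Let $\widehat B$ solve (2) with $\mathcal Q=\tau\|\cdot\|_\diamond$, where $M\nu\le\tau\le k_\diamond^{-1/2}$. Then, with high probability,*
$$
\|\widehat B_r-B^\star\|_F\le2\|\widehat B-B^\star\|_F\le C\big(\rho\sqrt{s_us_v}+\tau\sqrt{k_\diamond}\big).
$$

The first choice of norm is ECCAR with tuning parameter $\rho+\tau$. Thus the bound of Wu et al. persists while $\nu$ is below a constant multiple of the tuning parameter. The two group penalties add only a row or column shrinkage step after soft-thresholding (Simon et al., 2013). The nuclear norm brings an SVD back into every iteration.

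### 3.2 Failure of the $\ell_1$ penalty

For $r=1$, let $\widehat u,\widehat v$ be the leading unit singular vectors of $\widehat B$. The directions reported by ECCAR are multiples of these.

**Theorem 3.2.** *Let $p,q\ge n$, $\ s_u,s_v\le n/2$, and $0<\nu<\lambda<1$. Let $J\ge1$ be an integer, let $\rho_-\le\rho_+$, and put $\omega=\log(e\rho_+/\rho_-)$. Suppose that*
$$
\rho_-\ge\big(C+C^J\omega^{3/2}\lambda\big)\gamma\qquad\text{and}\qquad\nu\ge C\rho_+\,(\lambda/\rho_+)^{2^{-J}}.\tag{4}
$$
*Then there is $\Sigma\in\mathcal F_\nu$ with $r=1$ and $\lambda_1^\star=\lambda$ such that, with high probability, the solutions of (1) for all $\rho\in[\rho_-,\rho_+]$ satisfy*
$$
\|\widehat B\|_{\rm op}\ge100\lambda,\qquad\|\widehat u_{S_u}\|\le\frac1{100},\qquad\|\widehat v_{S_v}\|\le\frac1{100}.
$$

For example, take $\lambda=0.9$ and $J=4$. Use the tuning of Wu et al., $\rho=a\gamma$, with a large constant $a$. As $\gamma\to0$, residual correlations of order $\gamma^{15/16}$ make the estimated directions nearly orthogonal to the true ones. Increasing $J$ and $a$ brings the exponent arbitrarily close to 1. The case $J=1$ uses identity covariances, and corresponds to the term $\nu^2/\rho$ in (3).

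Letting $J$ grow removes the loss in the exponent.

**Corollary 3.3.** *Let $p,q\ge n\ge4$, $\ s_u,s_v\le n/2$, and $0\le\nu<\lambda<1$. Put $\rho_0=C(1+\lambda\log^Cn)\gamma$. Consider the estimator (1), and models in $\mathcal F_\nu$ with $r=1$ and $\lambda_1^\star=\lambda$.*

*(a) For each $\rho\ge\rho_0$, there is a model on which, with high probability,*
$$
\|\widehat B_r-B^\star\|_F\ge c\min\big\{\lambda,\ \sqrt{s_us_v}\,(\rho+\nu)\big\}.
$$

*(b) If $\nu\ge C\lambda/\sqrt{s_us_v}$, there is a single model on which, with high probability, $\|\widehat B_r-B^\star\|_F\ge0.99\lambda$ for all $\rho\ge\rho_0$.*

Suppose also that $n\ge Cs_us_v\log(p+q)$. Part (a) and Theorem 3.1 then show that the best deterministic $\rho\ge\rho_0$ has worst-case error of order
$$
\min\big\{\lambda,\ \sqrt{s_us_v}\,(\rho_0+\nu)\big\}.
$$
The term $\lambda$ is attained by a value of $\rho$ large enough to give $\widehat B=0$. Part (b) covers cross-validation and every other data-driven choice in $[\rho_0,\infty)$. When $\lambda\le\log^{-C}n$, we have $\rho_0\asymp\gamma$, so this is the whole range of Theorem 3.1 of Wu et al., up to the constant.

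### 3.3 The limit of every absolute penalty

By Theorem 3.1, a group penalty tolerates residuals of order $\lambda/\sqrt{s_u\wedge s_v}$. The next theorem shows that more elaborate absolute penalties gain nothing further. It assumes neither symmetry nor computational tractability of the penalty.

**Theorem 3.4.** *Fix $\kappa\ge1$, and let $C$ depend on $M$ and $\kappa$. Let $s=s_u\wedge s_v\ge C$ and $0<\lambda\le1/4$, and let $J\ge1$ be an integer. Suppose that*
$$
\rho\ge\max\{C\gamma,\ \lambda s^{-\kappa}\},\qquad\min\{p,q,n\lambda^2\}\ge s^{CJ},\qquad\nu\ge C\lambda\,s^{-(1-3^{-J})/2}.
$$
*For every deterministic absolute penalty $\mathcal Q$, there is $\Sigma\in\mathcal F_\nu$ with $r=1$ and $\lambda_1^\star\in[\lambda,2\lambda]$ on which the solution of (2) satisfies*
$$
\|\widehat B_r-B^\star\|_F\ge\lambda/3
$$
*with probability at least $1-(p+q)^{-1}-e^{-s}$.*

With $J=\lceil\log\log s\rceil$, the condition on $\nu$ becomes $\nu\ge C\lambda/\sqrt s$. This matches Theorem 3.1 up to a constant. A fixed $J$ gives an exponent arbitrarily close to $1/2$, with $p$, $q$ and $n\lambda^2$ polynomial in $s$. The comparison is not vacuous. For $s_u=s_v$ and $\rho=\lambda s^{-2}\ge C\gamma$, the group penalty has error at most $C(\lambda/s+\nu\sqrt s)$ whenever $\nu\le c/\sqrt s$.

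**Remark 3.5 (Scope).** Theorem 3.4 is narrower than Theorem 3.2 in three respects.

- The penalty is fixed before the data are drawn, although it may depend on $n,p,q,s_u,s_v,\lambda$ and $\nu$.
- The error may lie in the leading singular value rather than in the directions.
- The choice $\rho\asymp\gamma$ is covered only when $\log(p+q)\gtrsim n\lambda^2s^{-2\kappa}$.

## 4. Conclusion

The exact low-rank assumption behind ECCAR can be relaxed to residual correlations of the order of its tuning parameter. Over the tuning range studied here, it can be relaxed no further. Under the conditions of Section 3, with $r=1$ and $s_u=s_v=s$, the tolerated ratio $\lambda_2^\star/\lambda_1^\star$ has order $1/s$ for ECCAR, $1/\sqrt s$ for the best absolute penalty, and $1$ once a nuclear norm is added. Avoiding spectral steps in this way therefore has a statistical cost that is invisible in the model without residuals.

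Our examples are worst-case constructions with large constants, and we make no claim about typical datasets. Two questions remain open. The first is the behavior of (1) for $\rho$ below the noise level. The second is whether Theorem 3.4 holds for the directions alone, at the usual tuning and in polynomial dimension.

## Appendix A. Related Works

Work on sparse CCA divides according to whether it allows residual correlations. Gao et al. (2015) and Gao and Ma (2023) allow them under an eigengap. Gao, Ma and Zhou (2017), Laha and Mukherjee (2021) and Wu et al. (2025) work in the exact rank-$r$ model. The regression view of CCA used by ECCAR builds on Donnat and Tuzhilina (2024).

The closest counterexamples are those of Kumar, Sarkar, Tian and Zhang (2026). They show that thresholding algorithms for sparse PCA can fail outside the spiked identity model. The one-level case of Proposition 2.1 is in the same spirit, and we do not claim as new the observation that thresholding can increase a spectral norm. The bound (3) uses the row-sum argument of Bickel and Levina (2008). Our contributions are the iteration through within-view correlation, the resulting sharp thresholds, and the lower bound for all absolute penalties.

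Other limitations of convex penalties have different causes. Oymak et al. (2015) and Richard, Obozinski and Vert (2014) study the sample size and noise sensitivity of penalties for matrices that are exactly sparse and of low rank. Pathak and Ma (2024) study the Lasso under ill-conditioned designs. The failures here already occur at the population level, with condition numbers close to 1.

Our proofs use decomposability (Negahban et al., 2012), primal–dual certificates (Wainwright, 2009) and bent functions (Rothaus, 1976).

| Penalty added to ECCAR | Extra error (Theorem 3.1) | Tolerated $\nu/\lambda$ for $r=1$ | Matching limit | SVD per iteration |
|---|---|---|---|---|
| More $\ell_1$ | $\nu\sqrt{s_us_v}$ | $(s_us_v)^{-1/2}$ | Corollary 3.3 | No |
| Row or column groups | $\nu\sqrt{s_u\wedge s_v}$ | $(s_u\wedge s_v)^{-1/2}$ | Theorem 3.4 | No |
| Nuclear norm | $\nu\sqrt r$ | constant | $\lambda_2^\star<\lambda_1^\star$ | Yes |

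## Appendix B. Technical lemmas

For $\ell\ge1$, write $\|B\|_{(\ell)}=\max\{\|B\|_F,\|B\|_{11}/\ell\}$.

**Lemma B.1.** *Suppose that the eigenvalues of $\Sigma_X$ and $\Sigma_Y$ lie in $[1/M,M]$. Each of the following holds with probability at least $1-(p+q)^{-2}$.*

*(i) Given a fixed family of at most $2(p+q)^2$ matrices, every member $T$ satisfies $|\langle T,\widehat\Sigma-\Sigma\rangle|\le C\gamma\|T\|_F$.*

*(ii) For all $\ell\in[1,1/\gamma]$ and all $B,B'$,*
$$
|\langle B,(\widehat H-H)B'\rangle|\le C\gamma\ell\,\|B\|_{(\ell)}\|B'\|_{(\ell)}.
$$

*Proof.* For $\xi\sim\mathcal N(0,\Sigma)$, the centered form $\xi^\top T\xi-\langle T,\Sigma\rangle$ has subexponential norm at most $C\|T\|_F$. Bernstein's inequality and a union bound give (i).

For (ii), a Gaussian sample covariance in dimension at most $2k$ has operator error at most $C(\sqrt{(k+x)/n}+(k+x)/n)$ with probability at least $1-2e^{-x}$ (Vershynin, 2018, Section 4.7). Take $x=Ck\log(p+q)$ and apply a union bound. Simultaneously for all $k\le2/\gamma^2$, every principal submatrix of $\widehat\Sigma_X-\Sigma_X$ or $\widehat\Sigma_Y-\Sigma_Y$ of order at most $2k$ then has norm at most $C\gamma\sqrt k$.

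Two matrices with at most $k$ nonzero entries each occupy at most $2k$ rows and $2k$ columns. For such matrices, the left side of (ii) is therefore at most $C\gamma\sqrt k\|B\|_F\|B'\|_F$. Now take $k=\lceil\ell^2\rceil$. Split a general $B$ into pieces of $k$ entries, in decreasing order of magnitude. The Frobenius norms of the pieces sum to at most $\|B\|_F+\|B\|_{11}/\sqrt k\le2\|B\|_{(\ell)}$. Do the same for $B'$ and sum over pairs of pieces. ∎

The next lemma replaces the sample Hessian by its population value. Let $\widetilde B=\widetilde B(\rho)$ be the minimizer of
$$
\tfrac12\langle B,HB\rangle-\langle\widehat\Sigma_{XY},B\rangle+\rho\|B\|_{11}.\tag{5}
$$

**Lemma B.2.** *Suppose that the event in Lemma B.1(ii) holds, $\|W\|_\infty\le\rho/2$, $\ \|\Sigma_{XY}\|_F\le F$, and $\gamma F\le c\rho$. Then every solution of (1) satisfies*
$$
\langle\widehat B,\widehat H\widehat B\rangle+\tfrac\rho2\|\widehat B\|_{11}\le\langle\Sigma_{XY},\widehat B\rangle,\tag{6}
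$$
*and $\widetilde B$ satisfies the same inequality with $H$ in place of $\widehat H$. Moreover, $\|\widehat B\|_F\le2M^2F$ and $\|\widehat B-\widetilde B\|_F^2\le C\gamma F^3/\rho$.*

*Proof.* Pairing the optimality condition with $\widehat B$ gives $\langle\widehat B,\widehat H\widehat B\rangle+\rho\|\widehat B\|_{11}=\langle\widehat\Sigma_{XY},\widehat B\rangle$. This implies (6), and the same argument applies to $\widetilde B$.

Hence both solutions satisfy $\|B\|_{11}\le\ell\|B\|_F$ with $\ell=2F/\rho$. If $\ell<1$, both vanish. Otherwise Lemma B.1(ii) gives $\langle\widehat B,\widehat H\widehat B\rangle\ge\|\widehat B\|_F^2/(2M^2)$. By (6), both solutions then have $\|\cdot\|_{(\ell)}$ norm at most $2M^2F$.

Monotonicity of the subdifferential gives $\langle\widehat B-\widetilde B,\widehat H\widehat B-H\widetilde B\rangle\le0$. Therefore
$$
M^{-2}\|\widehat B-\widetilde B\|_F^2\le|\langle\widehat B-\widetilde B,(\widehat H-H)\widehat B\rangle|\le C\gamma\ell F^2.\qquad∎
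$$

**Lemma B.3.** *Let $u,v$ be unit vectors, and let $B_1$ be a rank-one truncated SVD of $B$. For every $t>0$, we have $\|B_1-tuv^\top\|_F\ge(t-u^\top Bv)/2$.*

*Proof.* Let $\delta$ denote the left side. Let $\phi$ be the angle between $v$ and the right singular vector of $B_1$. Then
$$
|u^\top(B-B_1)v|\le\|B\|_{\rm op}\sin\phi=\|B_1(I-vv^\top)\|_F\le\delta.
$$
Also $u^\top B_1v\ge t-\delta$. Hence $u^\top Bv\ge t-2\delta$. ∎

**Lemma B.4.** *Let $\mathcal Q$ be absolute. Put $\mathcal P=\rho\|\cdot\|_{11}+\mathcal Q$ and $\operatorname{prox}(A)=\arg\min_B\frac12\|B-A\|_F^2+\mathcal P(B)$. Let $A$ have nonnegative entries and vanish outside an index set $\Omega$.*

*(i) $\mathcal Q$ is nondecreasing in each $|B_{ij}|$, and $0\le\operatorname{prox}(A)\le A$ entrywise.*

*(ii) If $|A'_{ij}|=A_{ij}$ on $\Omega$ and $|A'_{ij}|\le\rho$ off $\Omega$, then $\operatorname{prox}(A')_{ij}=\operatorname{sign}(A'_{ij})\operatorname{prox}(A)_{ij}$ for all $i,j$.*

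*Proof.* An even convex function of one variable is nondecreasing in the absolute value of that variable. This gives the first claim. Clipping each $B_{ij}$ to $[0,A_{ij}]$ therefore cannot increase the objective, which gives the second.

For (ii), off $\Omega$ we have $\frac12B_{ij}^2-A'_{ij}B_{ij}+\rho|B_{ij}|\ge0$. Setting those entries of $B$ to zero thus cannot increase the objective. On matrices supported on $\Omega$, the problems for $A$ and $A'$ differ only by a constant and by changes of sign. Both have unique minimizers, and the claim follows. ∎

**Lemma B.5.** *Let $\Xi$ be a $d\times d$ matrix with independent centered entries bounded by $b$. Suppose that each row and column has at most $k$ entries that are not identically zero. Then $\mathbb E\|\Xi\|_{\rm op}\le Cb(\sqrt k+\sqrt{\log d})$, with $C$ universal.*

This is the Gaussian bound of Bandeira and van Handel (2016, Theorem 3.1), transferred to bounded entries by symmetrization and the contraction principle.

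## Appendix C. Proof of Proposition 2.1

**Step 1. One block.** Let $k\ge16$ be a power of two. Let $\mathcal H$ be an additive subgroup of index 16 in the field $\mathbb F_k$, and put $\mathcal S=\{(g_1,g_2)\in\mathbb F_k^2:g_1g_2\in\mathcal H\}$. Define the $k^2\times k^2$ matrix
$$
D^{(k)}_{gh}=\mathbf 1\{g+h\in\mathcal S\},\qquad g,h\in\mathbb F_k^2.
$$
Its eigenvectors are the normalized additive characters of $\mathbb F_k^2$, whose entries are $\pm1/k$.

We have $\mathbf 1_{\mathcal S}(g)=\frac1{16}\sum_\psi\psi(g_1g_2)$, where $\psi$ runs over the 16 characters of $\mathbb F_k$ that are trivial on $\mathcal H$. For nontrivial $\psi$, every character of $\mathbb F_k^2$ has the form $\psi(\alpha g_1+\beta g_2)$. Summing over $g_1$ first gives
$$
\sum_g\psi(g_1g_2+\alpha g_1+\beta g_2)=k\,\psi(\alpha\beta).
$$
Thus the constant vector has eigenvalue $\theta k^2$, where $\theta=\frac1{16}+\frac{15}{16k}\in[\frac1{16},\frac18]$. Every other character $\chi$ has an eigenvalue $\mu_\chi$ with $|\mu_\chi|\le k$.

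**Step 2. The tree.** Let $\Gamma$ be the smallest power of two with $\Gamma\ge40/\varepsilon^2$. For $1\le j\le J$, set
$$
k_j=\Gamma\,2^{\lceil2^{j-J-1}\log_2L\rceil}.
$$
Since $\lceil2x\rceil\le2\lceil x\rceil$,
$$
k_j\le k_{j+1}\le k_j^2/\Gamma,\qquad\Gamma L^{2^{j-J-1}}\le k_j\le2\Gamma L^{2^{j-J-1}}.\tag{7}
$$

Build a tree with its root on level $J$ and its leaves on level 1. A node $z$ on level $j$ owns $d_z=k_j^2$ coordinates and carries the matrix $D_z=D^{(k_j)}$. If $j>1$, it has one child for each of its nontrivial characters. Let $f_z$ be its constant unit vector, with eigenvalue $a_z=\theta_zd_z$.

Put $D=\bigoplus_zD_z$. The root gives $\|D\|_{\rm op}\ge k_J^2/16\ge L$, which is property 3. By (7), the total number of coordinates satisfies
$$
N\le2\prod_jk_j^2\le2(2\Gamma)^{2J}L^{2-2^{1-J}}.\tag{8}
$$

**Step 3. The covariances.** We define numbers $\zeta_z\in[0,2/7]$ from the root downwards. At the root, set $\zeta_z=2\theta_z/(1-\theta_z)$. Suppose that $y$ is the child of $z$ attached to the character $\chi_y$, whose eigenvalue under $D_z$ is $\mu_y$. Set
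$$
\eta_y=-\frac{(2+\zeta_z)\mu_y}{\varepsilon a_y},\qquad\zeta_y=\frac{2a_y+\varepsilon\eta_y\mu_y}{(1-\theta_y)d_y}.\tag{9}
$$
By (7), $|\mu_y|\le16a_y/\Gamma$. Hence $|\eta_y|\le40/(\varepsilon\Gamma)\le\varepsilon$ and $-a_y\le\varepsilon\eta_y\mu_y\le0$. It follows that $0\le\zeta_y\le2\theta_y/(1-\theta_y)\le2/7$, as required.

Summing over all nodes $y$ other than the root, define
$$
\Sigma_X=I+\varepsilon\sum_y(\chi_yf_y^\top+f_y\chi_y^\top),\qquad\Sigma_Y=I+\sum_y\eta_y(\chi_yf_y^\top+f_y\chi_y^\top).
$$
The planes $\operatorname{span}(\chi_y,f_y)$ are mutually orthogonal, and $\chi_y$ and $f_y$ live on different nodes. This proves property 1. Each plane is invariant under $\Sigma_X$, $D$ and $\Sigma_Y$. In the basis $(\chi_y,f_y)$,
$$
\Sigma_XD\Sigma_Y=\begin{pmatrix}\mu_y+\varepsilon\eta_ya_y&\eta_y\mu_y+\varepsilon a_y\\\varepsilon\mu_y+\eta_ya_y&a_y+\varepsilon\eta_y\mu_y\end{pmatrix}.\tag{10}
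$$

**Step 4. The certificate.** Define
$$
Z=\bigoplus_z\big[D_z-\zeta_z(\mathbf 1\mathbf 1^\top-D_z)\big]-\sum_y\big[(\eta_y\mu_y+\varepsilon a_y)\chi_yf_y^\top+(\varepsilon\mu_y+\eta_ya_y)f_y\chi_y^\top\big],
$$
and put $G=\Sigma_XD\Sigma_Y+Z$.

On the diagonal blocks, $Z$ equals 1 on the support of $D$ and $-\zeta_z$ elsewhere. Each off-diagonal block contains at most one term of the second sum. If $y$ is on level $j$, the entries of that term are at most $2\varepsilon a_y/(k_jk_{j+1})\le1/8$ in magnitude. This proves property 4.

The diagonal block of $Z$ at $z$ has eigenvalue $a_z-\zeta_z(1-\theta_z)d_z$ on $f_z$. On a nontrivial character $\chi$, it has eigenvalue $(1+\zeta_z)\mu_\chi$. Comparing with (9) and (10), we see that $G$ vanishes on every plane $\operatorname{span}(\chi_y,f_y)$. It also vanishes on the constant vector of the root.

The only basis vectors left are the nontrivial characters of the leaves. On these, $G$ acts by the scalars $(2+\zeta_z)\mu_\chi$. Hence $\|G\|_{\rm op}\le\frac52k_1\le5\Gamma L^{2^{-J}}$. Together with (8) and $\|G\|_F^2\le N\|G\|_{\rm op}^2$, this proves property 2. ∎

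## Appendix D. Proofs of the main results

### D.1 Theorem 3.1

**Step 1. Bounding the noise.** Let $E_X=\widehat\Sigma_X-\Sigma_X$ and $E_Y=\widehat\Sigma_Y-\Sigma_Y$. Then $\widehat\Sigma_{XY}-\widehat HB^\star=R+W'$, where
$$
W'=W-E_XB^\star\Sigma_Y-\Sigma_XB^\star E_Y-(E_XU^\star)\Lambda^\star(E_YV^\star)^\top.
$$
By Lemma B.1(i), the entries of the first three terms are at most $C\gamma$ in magnitude. So are those of $E_XU^\star$ and $E_YV^\star$. The entries of the last term are then at most $Cr\gamma^2\le C\gamma$, since $r^2\le s_us_v$. Hence $\|W'\|_\infty\le\rho/2$.

**Step 2. The basic inequality.** Let $\Delta=\widehat B-B^\star$. Each of the four norms dominates the nuclear norm, and $\|R\|_{\rm op}\le M\nu\le\tau$. Thus $\langle R,\Delta\rangle\le\tau\|\Delta\|_\diamond$.

Each norm also admits a decomposition $\Delta=\Delta'+\Delta''$ with
$$
\|B^\star+\Delta''\|_\diamond=\|B^\star\|_\diamond+\|\Delta''\|_\diamond,\qquad\|\Delta'\|_\diamond\le\sqrt{k_\diamond}\|\Delta\|_F.
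$$
For the first three norms, $\Delta'$ is the restriction of $\Delta$ to $S_u\times S_v$, to the rows $S_u$, or to the columns $S_v$. For the nuclear norm, $\Delta''$ is $\Delta$ projected on both sides away from the singular spaces of $B^\star$. It follows that
$$
\|\Delta\|_\diamond+\|B^\star\|_\diamond-\|\widehat B\|_\diamond\le2\sqrt{k_\diamond}\|\Delta\|_F.
$$
Compare the objective at $\widehat B$ and at $B^\star$, and apply this inequality to both penalties. With $\delta=\rho\sqrt{s_us_v}+\tau\sqrt{k_\diamond}$, we obtain
$$
\tfrac12\langle\Delta,\widehat H\Delta\rangle+\tfrac\rho2\|\Delta\|_{11}\le2\delta\|\Delta\|_F.
$$

**Step 3. Conclusion.** The last display gives $\|\Delta\|_{11}\le\ell\|\Delta\|_F$ with $\ell=4\delta/\rho$. By assumption, $\gamma\ell\le4\gamma\sqrt{s_us_v}+4\gamma/\rho$ is small. Lemma B.1(ii) then gives $\langle\Delta,\widehat H\Delta\rangle\ge\|\Delta\|_F^2/(2M^2)$, so $\|\Delta\|_F\le8M^2\delta$. Finally, $\|\widehat B_r-\widehat B\|_F\le\|\Delta\|_F$ because $B^\star$ has rank $r$. ∎

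### D.2 Theorem 3.2

The constant in (4) is chosen last, larger than the constants that appear below. Since $\nu<\lambda$, condition (4) implies $\rho_+<\lambda$.

**Step 1. The model.** Put $\varepsilon=\min\{1/2,1-1/M\}$. For a scale $\varrho\le\rho_+$, apply Proposition 2.1 with $L=500\lambda/\varrho$. The matrix $\varrho G$ has Frobenius norm at most $F_0=C^J\lambda$, and we may assume $F_0\ge\lambda$. Its operator norm is at most $C\rho_+(\lambda/\rho_+)^{2^{-J}}$.

Let $h=\lambda^2/(2M^4F_0^2)$. Use all scales $\varrho_i=\rho_-(1+h)^i$, $i\ge0$, that do not exceed $\rho_+$. There are at most $2\omega/h$ of them. The model consists of the following mutually independent groups of variables.

- A signal group has identity within-view covariances and cross-covariance $B^\star=\lambda uv^\top$. Here $u$ and $v$ are constant unit vectors of lengths $s_u$ and $s_v$.
- For each $i$, an amplifier has the within-view covariances of Proposition 2.1 and cross-covariance $\varrho_iG_i$.
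- All remaining variables are independent standard normals.

By (4), the amplifiers use at most $C^J\omega\lambda^2/\rho_-^2\le1/(2\gamma^2)\le n/2$ variables in each view, so the groups fit. Their canonical correlations are at most $\nu$, again by (4). Hence $\Sigma\in\mathcal F_\nu$. Moreover, $\|\Sigma_{XY}\|_F\le F:=C^J\sqrt\omega\,\lambda$.

**Step 2. Reducing to separate blocks.** By Lemma B.1(i), $\|W\|_\infty\le\rho_-/2$. Lemma B.2 and (4) give
$$
\|\widehat B(\rho)-\widetilde B(\rho)\|_F\le\lambda/100\qquad\text{for all }\rho\ge\rho_-.\tag{11}
$$
Problem (5) separates over pairs of groups. Its solution vanishes on each block where $\Sigma_{XY}$ vanishes. On the signal block it is $\operatorname{soft}_\rho(B^\star+W)$, whose entries are no larger in magnitude than those of $B^\star$. Therefore
$$
\|\widetilde B_{S_u\cdot}\|_F\le\lambda,\qquad\|\widetilde B_{\cdot S_v}\|_F\le\lambda.\tag{12}
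$$

**Step 3. Showing that amplifier $i$ survives the noise at $\rho=\varrho_i$.** Work on the block of amplifier $i$. Let $S$ be the support of $D$, and let $H_S$ be the compression of $H$ to matrices supported on $S$. Put $\Delta=H_S^{-1}W_S$ and $B'=\varrho_iD+\Delta$. Then
$$
\widehat\Sigma_{XY}-HB'=\varrho_iZ+(W-H\Delta),
$$
and $W-H\Delta$ vanishes on $S$.

Each entry of $\Delta$ on $S$, and each entry of $W-H\Delta$ off $S$, has the form $\langle T,W\rangle$. Here $T$ is deterministic and $\|T\|_F\le1+M^4$. We include these matrices, for all $i$, in the family of Lemma B.1(i). All these entries are then at most $C\gamma\le\varrho_i/4$ in magnitude.

Consequently, $B'$ is positive on $S$ and zero off $S$. The matrix $\widehat\Sigma_{XY}-HB'$ equals $\varrho_i$ on $S$ and is smaller in magnitude elsewhere. So $B'$ solves (5) on this block. Since $B'\ge\varrho_iD/2\ge0$ entrywise, $\|B'\|_{\rm op}\ge250\lambda$.

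**Step 4. Filling the gaps between scales.** Let $B$ solve (5) on the same block for some $\rho\in[\varrho_i,(1+h)\varrho_i]$. The two optimality conditions give
$$
\langle B-B',H(B-B')\rangle\le(\rho-\varrho_i)(\|B'\|_{11}-\|B\|_{11})\le h\varrho_i\|B'\|_{11}.
$$
Inequality (6), applied to this block with $H$, gives $\|B'\|_F\le M^2F_0$ and $\varrho_i\|B'\|_{11}\le2M^2F_0^2$. Hence $\|B-B'\|_F^2\le2M^4hF_0^2=\lambda^2$.

Thus $\|\widetilde B(\rho)\|_{\rm op}\ge249\lambda$ throughout $[\rho_-,\rho_+]$. By (11), $\|\widehat B\|_{\rm op}\ge200\lambda$. Finally, $\|\widehat B\|_{\rm op}\,\widehat u_{S_u}=\widehat B_{S_u\cdot}\widehat v$, and this vector has norm at most $1.01\lambda$ by (11) and (12). The same argument applies to $\widehat v$. ∎

### D.3 Corollary 3.3

Take $J=\lceil\log_2\log_2n\rceil$, and suppose that $\rho_0\le\rho_-\le\rho_+\le c\nu$. Since $\rho_-\ge n^{-1/2}$, we have $(\lambda/\rho_+)^{2^{-J}}\le2$. Also, $C^J\omega^{3/2}$ is bounded by a constant times a fixed power of $\log n$. So (4) holds for any such interval.

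*Part (a).* If $\rho\le c\nu$, apply Theorem 3.2 with $\rho_-=\rho_+=\rho$. The error is at least $99\lambda$.

Otherwise $\rho+\nu\le C\rho$, and we use the model of Section D.2 with no amplifiers. Let $x=u^\top\widehat Bv$, and suppose that $\widehat B\ne0$. By Lemma B.2, $\|\widehat B\|_F\le2M^2\lambda$ and $\ell=\|\widehat B\|_{11}/\|\widehat B\|_F\le2\lambda/\rho$. Lemma B.1(ii) gives
$$
\langle\widehat B,\widehat H\widehat B\rangle\ge\|\widehat B\|_F^2-C\gamma\|\widehat B\|_F\|\widehat B\|_{11}\ge\|\widehat B\|_F^2-\tfrac\rho4\|\widehat B\|_{11}.
$$
Substitute this into (6), and use $\|\widehat B\|_F\ge|x|$ and $\|\widehat B\|_{11}\ge\sqrt{s_us_v}\,|x|$. We obtain
$$
x^2+\tfrac\rho4\sqrt{s_us_v}\,|x|\le\lambda x.
$$
Hence $x\le(\lambda-\rho\sqrt{s_us_v}/4)_+$. This also holds when $\widehat B=0$. Lemma B.3 completes the proof.

*Part (b).* Let $\rho_-=\rho_0$ and $\rho_+=2\lambda/\sqrt{s_us_v}$, so that $\rho_+\le c\nu$. Use the model of Section D.2, with no amplifiers if $\rho_+<\rho_-$. For $\rho\in[\rho_-,\rho_+]$, the error is at least $99\lambda$.

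For $\rho\ge\max\{\rho_-,\rho_+\}$, every entry of $B^\star+W$ is at most $\rho$ in magnitude. Hence $u^\top\widetilde B=0$. By (11), $\|u^\top\widehat B_r\|\le\|u^\top\widehat B\|\le\lambda/100$, while $\|u^\top B^\star\|=\lambda$. ∎

### D.4 Theorem 3.4

We build an amplifier out of $s\times s$ tiles whose entries have the same magnitudes as those of a signal. If the penalty shrinks some tile substantially, we make that tile the signal. If it shrinks none of them, the amplifier works.

After decreasing $s$ by a factor of at most two and doubling $\kappa$, we may assume that $s$ is a power of two. Put
$$
m=\lceil2\kappa\rceil+8,\qquad d=s^m,\qquad\varepsilon=\min\{10^{-3},(1-1/M)/2\}.
$$
Throughout, $s$ exceeds a sufficiently large constant.

**Step 1. Tiles.** For $\alpha\in\mathbb F_s$, consider the line
$$
\mathcal L_\alpha=\{x(1,\alpha,\dots,\alpha^{m-1})+\alpha e_3:x\in\mathbb F_s\}\subset\mathbb F_s^m.
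$$
The first three coordinates show that these lines are disjoint. The set $\{(g,h):h-g\in\mathcal L_\alpha\}$ is a disjoint union of $d/s$ rectangles of size $s\times s$, which we call *tiles*. Let $\Pi_\alpha$ be the indicator matrix of this set, divided by $s$.

On the character indexed by $\xi\in\mathbb F_s^m$, the matrix $\Pi_\alpha$ has eigenvalue $\pm1$ if $\sum_i\xi_i\alpha^{i-1}=0$, and eigenvalue 0 otherwise. For $\xi\ne0$, this equation has at most $m-1$ solutions $\alpha$. So, with $f$ the constant unit vector, any $K$ distinct values of $\alpha$ satisfy
$$
\Big\|\sum_\alpha\Pi_\alpha-Kff^\top\Big\|_{\rm op}\le m-1.\tag{13}
$$

Take a tree with $J$ levels, with the leaves on level 1, in which every internal node has $d$ children. Each node $z$ owns $d$ variables in each view and has constant unit vector $f_z$. We call these $N\le2d^J$ variables in each view the *core*.

A node on level $j$ uses the tiles of $K_j$ values of $\alpha$, where
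$$
K_j=\big\lceil C_2\,s^{3^{j-J-1}}\big\rceil\le s,\qquad\beta_j=\sqrt{K_j/s}.
$$
The constant $C_2\ge4$ is fixed in Step 3. Let $\Omega$ be the union of all tiles. Since $(\beta_jK_j)^2=K_j^3/s$,
$$
\beta_jK_j\ge\tfrac12C_2\beta_{j+1}\ \ (j<J),\qquad\beta_JK_J\ge8,\qquad\beta_jK_j\le(2C_2)^{3/2},\qquad\beta_1\le\sqrt{2C_2}\,s^{-(1-3^{-J})/2}.\tag{14}
$$

**Step 2. Choosing the magnitudes and the signal.** Let $A$ have entries $t_j/s$ on the tiles of level $j$, and zero elsewhere. Start with all $t_j=0$. Increase $t_1$ continuously to $2\lambda$, then $t_2$, and so on.

The *shrinkage* of a tile is the sum of the entries of $A-\operatorname{prox}(A)$ over that tile, divided by $s$. It varies continuously along this path. By Lemma B.4(i), it lies in $[0,t_j]$ for a tile on level $j$. There are two cases.

- *Case I.* Some tile reaches shrinkage $\lambda$. Stop the first time this happens, and let $T^\star$ be such a tile.
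- *Case II.* No tile does. Continue to the end of the path, and let $T^\star$ be any tile.

Freeze $A$ at that point, and put $w=\operatorname{prox}(A)$. Let $u,v$ be the normalized indicator vectors of the rows and columns of $T^\star$. Let $t$ be the value of $t_j$ on its level. In both cases, $t\in[\lambda,2\lambda]$.

Call level $j$ *complete* if $t_j=2\lambda$. Every shrinkage is at most $\lambda$, so on a complete level the entries of $w$ sum to at least $s\lambda$ over each tile. If $t_{j+1}>0$, then level $j$ is complete.

**Step 3. Choosing the signs.** On level $j$, give the entries of $\Omega\setminus T^\star$ independent random signs with mean $\beta_j$. For a node $z$ on that level, let $A_z$ and $B_z$ be the blocks of $A$ and $w$ with these signs and with $T^\star$ deleted. Define
$$
R_z=A_z-\beta_jt_jK_jf_zf_z^\top,\qquad a_z=f_z^\top B_zf_z.
$$

By (13), and allowing for the deleted tile, $\|\mathbb ER_z\|_{\rm op}\le2m\lambda\beta_j$. Since $0\le w\le A$, we have $\|\mathbb EB_z\|_{\rm op}\le2\lambda\beta_jK_j$. By Lemma B.5, the centered versions of $A_z$ and $B_z$ have expected operator norm at most $C\lambda\beta_j$.

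On a complete level, $\mathbb Ea_z\ge\lambda\beta_j(K_j-s/d)\ge\frac34\lambda\beta_jK_j$, and $\operatorname{Var}a_z\le4\lambda^2\beta_j^2/d$. By the inequalities of Markov and Chebyshev, we can fix the signs, one node at a time, so that
$$
\|R_z\|_{\rm op}\le C_1\lambda\beta_j,\qquad\|B_z\|_{\rm op}\le C_1\lambda\beta_jK_j,\qquad a_z\ge\tfrac12\lambda\beta_jK_j\ \text{ on complete levels}.\tag{15}
$$
The constant $C_1\ge1$ depends only on $m$. Set $C_2=4C_1/\varepsilon^2$. If $z$ is an internal node with $t_j>0$, then (14) and (15) give $\|R_z\|_{\rm op}\le\varepsilon^2a_y$ for every child $y$ of $z$.

**Step 4. Cancelling the internal nodes.** For each such $z$, write an SVD $R_z=\sum_y\sigma_y\phi_y\psi_y^\top$, indexed by its $d$ children. Summing over the children of all these nodes, put
$$
P_X=\varepsilon\sum_y\phi_yf_y^\top,\qquad P_Y=-\sum_y\frac{\sigma_y}{\varepsilon a_y}\psi_yf_y^\top,
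$$
$$
\Sigma_X=I+P_X+P_X^\top,\qquad\Sigma_Y=I+P_Y+P_Y^\top.
$$
Both $P_X$ and $P_Y$ have operator norm at most $\varepsilon$. So the eigenvalues of $\Sigma_X$ and $\Sigma_Y$ lie in $[1/M,M]$, and $H$ is within $5\varepsilon$ of the identity map in operator norm.

Let $B^-=\bigoplus_zB_z$. Then $P_XB^-P_Y^\top=-\bigoplus_{z\text{ internal}}R_z$, because $R_z=0$ when $t_j=0$. Expanding $HB^-$ gives
$$
HB^--B^-+\bigoplus_zA_z=\bigoplus_{z\text{ leaf}}R_z+E,\tag{16}
$$
where, with $j$ denoting the level of $z$,
$$
E=P_XB^-+B^-P_Y^\top+(I+P_X)B^-P_Y+P_X^\top B^-\Sigma_Y+\bigoplus_z\beta_jt_jK_jf_zf_z^\top.
$$
Each column of $P_X$ and $P_Y$ has Euclidean norm at most $\varepsilon/\sqrt d$. Each row and column of $B^-$ has $\ell_1$ norm at most $2\lambda s$, and hence $\|B^-\|_{\rm op}\le2\lambda s$. Therefore
$$
\|E\|_\infty\le2\lambda s/\sqrt d\le2\lambda s^{-\kappa-3}\le\rho.
$$
Write $E=E_\Omega+E_{\Omega^c}$. The set $\Omega$ has at most $s^2$ entries in each row and column, so $\|E_\Omega\|_{\rm op}\le\lambda/s$. Thus the matrix
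$$
R^0=\bigoplus_{z\text{ leaf}}R_z+E_\Omega
$$
satisfies $\|R^0\|_{\rm op}\le C\lambda\beta_1$.

**Step 5. The model.** Let $B^+$ be the restriction of $w$ to $T^\star$. Put
$$
B=B^-+B^+,\qquad B^\star=tuv^\top,\qquad A'=\bigoplus_zA_z+B^\star-E_{\Omega^c}.
$$
By Lemma B.4(ii), $B=\operatorname{prox}(A')$, so $A'-B\in\partial\mathcal P(B)$. Define $\Sigma^0_{XY}=HB+A'-B$. By (16),
$$
\Sigma^0_{XY}-HB\in\partial\mathcal P(B),\qquad\Sigma^0_{XY}=B^\star+R^0+(HB^+-B^+).\tag{17}
$$

We now adjust $\Sigma^0_{XY}$ so that $(u,v)$ is exactly a canonical pair. The vectors $u$ and $v$ live on a single node, so $u^\top\Sigma_Xu=v^\top\Sigma_Yv=1$. Define
$$
R=(I-\Sigma_Xuu^\top)R^0(I-vv^\top\Sigma_Y),\qquad\Sigma_{XY}=HB^\star+R.
$$
Then $u^\top R=0$ and $Rv=0$. The residual correlations are at most $C\lambda\beta_1$. By (14), this is at most $\nu$, and it is less than $\lambda$ for large $s$. Hence $\Sigma\in\mathcal F_\nu$, with $\lambda_1^\star=t$. The variables outside the core are independent standard normals.

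The difference $R-R^0$ is a sum of three rank-one matrices, and $\|B^\star-B^+\|_F\le2\lambda$. By (17),
$$
\|\Sigma_{XY}-\Sigma^0_{XY}\|_F\le5\varepsilon\|B^\star-B^+\|_F+4\|R^0\|_{\rm op}\le\lambda/50.\tag{18}
$$
By (14) and (15), we also have $\|B\|_{\rm op}\le C\lambda$.

**Step 6. Passing to the sample.** Let $\widehat B^\circ$ minimize (2) among matrices supported on the core. With probability at least $1-2e^{-N}\ge1-e^{-s}$, the sample covariance of the core has operator error at most $C\sqrt{N/n}$. On this event, the compression of $\widehat H$ to the core has all eigenvalues at least $1/2$.

Monotonicity of the subdifferential, together with (17) and (18), gives
$$
\|\widehat B^\circ-B\|_F\le2\big\|\big(\widehat\Sigma_{XY}-\Sigma^0_{XY}-(\widehat H-H)B\big)_{\rm core}\big\|_F\le\frac\lambda{25}+\frac{CN}{\sqrt n}\le\frac\lambda{10}.\tag{19}
$$
The last inequality uses $n\lambda^2\ge s^{CJ}$.

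The negative gradient of the loss at $\widehat B^\circ$ is $X^\top\mathcal RY/n$, where $\mathcal R=I_n-X\widehat B^\circ Y^\top/n$. The matrix $\mathcal R$ depends only on the core, and $\|\mathcal R\|_{\rm op}\le C$. By Lemma B.1(i), every column of $X$ and $Y$ has norm at most $C\sqrt n$.

Each gradient entry outside the core block involves a standard normal column that is independent of all other columns. Conditionally on the others, that entry is a centered Gaussian with variance at most $C/n$. By a union bound, with high probability all these entries are at most $C\gamma<\rho$ in magnitude.

By Lemma B.4(i), every matrix $B'$ satisfies $\mathcal P(B')\ge\mathcal P(B'_{\rm core})+\rho\|B'-B'_{\rm core}\|_{11}$. Combined with convexity of the loss and optimality of $\widehat B^\circ$ on the core, this shows that every minimizer of (2) is supported on the core. Hence $\widehat B=\widehat B^\circ$.

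**Step 7. Conclusion.** In Case I, $u^\top Bv=t-\lambda$. By (19) and Lemma B.3, $\|\widehat B_r-B^\star\|_F\ge0.45\lambda$.

In Case II, the root $z$ is on a complete level. Since $B^+\ge0$, inequalities (14) and (15) give $f_z^\top Bf_z\ge4\lambda$. By (19), $\|\widehat B_r\|_{\rm op}\ge3.9\lambda$. As $\|B^\star\|_{\rm op}=2\lambda$, the error is at least $1.9\lambda$. ∎

## References

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics* 36.

Donnat, C. and Tuzhilina, E. (2024). Canonical correlation analysis as reduced rank regression in high dimensions. arXiv:2405.19539.

Gao, C., Ma, Z., Ren, Z. and Zhou, H. H. (2015). Minimax estimation in sparse canonical correlation analysis. *Annals of Statistics* 43.

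Gao, C., Ma, Z. and Zhou, H. H. (2017). Sparse CCA: adaptive estimation and computational barriers. *Annals of Statistics* 45.

Gao, S. and Ma, Z. (2023). Sparse GCA and thresholded gradient descent. *Journal of Machine Learning Research* 24.

Hotelling, H. (1936). Relations between two sets of variates. *Biometrika* 28.

Kumar, S., Sarkar, P., Tian, K. and Zhang, P. (2026). Combinatorial sparse PCA beyond the spiked identity model. Preprint.

Laha, N. and Mukherjee, R. (2021). On support recovery with sparse CCA: information theoretic and computational limits. arXiv:2108.06463.

Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science* 27.

Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C. and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Transactions on Information Theory* 61.

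Pathak, R. and Ma, C. (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

Richard, E., Obozinski, G. and Vert, J.-P. (2014). Tight convex relaxations for sparse matrix factorization. arXiv:1407.5158.

Rothaus, O. S. (1976). On "bent" functions. *Journal of Combinatorial Theory, Series A* 20.

Simon, N., Friedman, J., Hastie, T. and Tibshirani, R. (2013). A sparse-group lasso. *Journal of Computational and Graphical Statistics* 22.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55.

Wu, Z., Rousseau, C., Tuzhilina, E. and Donnat, C. (2025). Efficient canonical correlation analysis with sparsity. arXiv:2507.11160.
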